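# ALTERNATING SPLITTING WITHOUT COMMUTATIVITY FOR GENERALIZED SADDLE POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the symmetric/skew-symmetric splitting iteration when its iterates are periodically averaged and its shift is then doubled. Let $\mathcal A$ be any nonsingular matrix whose symmetric part $\mathcal H$ is positive semidefinite. We prove that $O(\Gamma\log\kappa\,(\log\log\kappa)^{3/2})$ steps reduce the residual by a factor of four, where $\kappa\ge 3$ bounds $\|\mathcal H\|\|\mathcal A^{-1}\|$ and $\Gamma=1+\max\{\|\mathcal H\mathcal A^{-1}\|,\|\mathcal A^{-1}\mathcal H\|\}$. No commutator is assumed to be small, and the inner solves may be inexact. For methods built from shifted solves, the exponent of $\Gamma$ cannot be lowered and the factor $\log\kappa$ cannot be removed. For finite elements on quasi-uniform meshes of convex polyhedral or smooth domains, with bounded cell Péclet number, we show that $\Gamma$ is bounded uniformly in the mesh size and the viscosity in three cases: the Stokes problem, the enclosed Oseen problem with a time step at most of the order of the turnover time, and steady convection-diffusion in a single planar vortex. For the steady Oseen problem we obtain bounds that grow sublinearly with the Reynolds number.

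**Key words.** saddle point problems, matrix splittings, alternating direction methods, preconditioning, Oseen equations

**AMS subject classifications.** 65F10, 65F08, 65N22, 76D07

## 1. Introduction.

This paper is concerned with linear systems

$$\mathcal A\mathbf x=\mathbf b,\qquad \mathcal A=\begin{bmatrix}A&B^T\\-B&C\end{bmatrix},\tag{1.1}$$

with real blocks $A$, $B$, $C$ of sizes $n\times n$, $m\times n$, $m\times m$. The case $m=0$ is allowed. Our standing assumptions are as follows:

- $H=\frac12(A+A^T)$ is positive semidefinite;
- $C$ is symmetric and positive semidefinite;
- $\mathcal A$ is nonsingular.

With $S=A-H$, the symmetric and skew-symmetric parts of $\mathcal A$ are

$$\mathcal H=\begin{bmatrix}H&O\\O&C\end{bmatrix},\qquad \mathcal S=\begin{bmatrix}S&B^T\\-B&O\end{bmatrix}.$$

The matrices $\mathcal A$, $\mathcal H$, $\mathcal S$ are all *semipositive real*, meaning that their quadratic forms are nonnegative.

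Benzi and Golub [6] proposed to treat (1.1) by alternating solves with $\mathcal H+\alpha\mathcal I$ and $\mathcal S+\alpha\mathcal I$, extending the HSS method of Bai, Golub, and Ng [4]. They proved convergence for every $\alpha>0$ when $H$ is definite and $B$ has full rank. In their experiments, diagonal scaling was important, and the preconditioned iteration depended only weakly on the mesh size $h$ and the viscosity $\nu$; see also [7]. Their theory gives no rate of convergence. They left open how $\alpha$ should be chosen and whether robustness in $\nu$ can survive inexact solves.

The quantitative results known to us are of three kinds. First, for positive definite $\mathcal H$, a single shift needs $O(\operatorname{cond}(\mathcal H)^{1/2})$ steps per digit [4], and the accelerated method of [11] has the same bound. For steady second order problems this is $O(1/h)$. Second, for saddle point problems there are eigenvalue bounds [24], a Fourier analysis of a model problem [5], and a recent GMRES bound that is uniform when mesh and time step are refined together [23]. Third, one can remove the dependence on $h$ by using an elliptic operator as the shift matrix or preconditioner [8, 28]. The resulting linear rates deteriorate with the strength of the convection.

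The alternating direction method, on which HSS is modeled, does far better when its two matrices commute: a geometric sequence of shifts needs only logarithmically many steps [26]. Commutativity is a severe restriction [9]. Without it there are convergence criteria [1, 22], and Widlund [27] obtained fast convergence for certain elliptic difference schemes. For (1.1) with $C=O$ and $H$ definite, $\mathcal H$ and $\mathcal S$ commute only if $B=O$.

We show that commutativity can be replaced by an a priori estimate. Define the *separation constant*

$$\Gamma(\mathcal A)=1+\max\{\|\mathcal H\mathcal A^{-1}\|,\ \|\mathcal A^{-1}\mathcal H\|\},\tag{1.2}$$

where the norm is the Euclidean one. It measures how much the two terms of $\mathcal H\mathbf x\pm\mathcal S\mathbf x$ can cancel. The name is borrowed from the theory of differential operators [15]. For the Stokes problem, a bound on $\Gamma$ expresses $H^2$ regularity. The following lemma relates $\Gamma$ to more familiar quantities.

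LEMMA 1.1. *Under the standing assumptions:*

(i) $\Gamma(\mathcal A)\le1+\|\mathcal H\|\|\mathcal A^{-1}\|$ *and* $\|\mathcal S\mathcal A^{-1}\|\le\Gamma(\mathcal A)$.

(ii) *If $\mathcal H$ is definite, then* $\Gamma(\mathcal A)\le1+\operatorname{cond}(\mathcal H)^{1/2}$.

(iii) *If $|\langle\mathcal H\mathbf x,\mathcal S\mathbf x\rangle|\le c\,\langle\mathcal H\mathbf x,\mathbf x\rangle$ for all $\mathbf x$, then $\Gamma(\mathcal A)\le1+(1+2c\|\mathcal A^{-1}\|)^{1/2}$. In particular, $\Gamma(\mathcal A)\le2$ if $\mathcal H$ and $\mathcal S$ commute.*

(iv) *If $\mathcal F,\mathcal F'$ are symmetric positive definite and $c_1\mathcal F\le\mathcal F'\le c_2\mathcal F$, then the separation constants of $\mathcal F^{-1/2}\mathcal A\mathcal F^{-1/2}$ and $\mathcal F'^{-1/2}\mathcal A\mathcal F'^{-1/2}$ differ by a factor of at most $(c_2/c_1)^{1/2}$.*

*Proof.* Part (i) follows from (1.2) and $\mathcal S\mathcal A^{-1}=\mathcal I-\mathcal H\mathcal A^{-1}$. For the other parts it suffices to consider $\mathcal H\mathcal A^{-1}$, since transposition only changes the sign of $\mathcal S$.

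For (ii), write $\mathcal H\mathcal A^{-1}=\mathcal H^{1/2}(\mathcal I+\mathcal H^{-1/2}\mathcal S\mathcal H^{-1/2})^{-1}\mathcal H^{-1/2}$. The middle factor has norm at most one.

For (iii), expanding $\|\mathcal A\mathbf x\|^2$ gives $\|\mathcal H\mathbf x\|^2\le\|\mathcal A\mathbf x\|^2+2c\langle\mathcal A\mathbf x,\mathbf x\rangle$. In the commuting case $\mathcal H\mathcal S$ is skew-symmetric, so we may take $c=0$.

For (iv), scaling turns $\mathcal H\mathcal A^{-1}$ into $\mathcal F^{-1/2}\mathcal H\mathcal A^{-1}\mathcal F^{1/2}$. Thus the same matrix is being measured in two equivalent norms. □

Our main result, Theorem 3.1, states that the number of HSS steps per digit can be made proportional to $\Gamma$, apart from one logarithm and a power of an iterated logarithm. Up to these factors it contains both the square root bound of [4] and the classical commutative rate, by Lemma 1.1. It also covers singular $\mathcal H$.

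The closest precedent we know for the hypothesis is the theorem of Ichinose and Tamura [17]. They proved that the Trotter product formula for two nonnegative self-adjoint operators converges in norm when the sum is self-adjoint on the intersection of the domains. We also draw on the interpretation of splitting methods as proximal iterations [13] and on the practice of restarting from an average [3].

Section 2 describes the method and section 3 proves the convergence theorem. Section 4 treats Krylov acceleration and lower bounds. Section 5 estimates $\Gamma$ for flow problems, and section 6 lists what remains open.

## 2. The multishift iteration.

One HSS step with shift $\alpha>0$ can be written in correction form [6]:

$$(\mathcal H+\alpha\mathcal I)\mathbf v=\mathbf b-\mathcal A\mathbf x^k,\qquad(\mathcal S+\alpha\mathcal I)\mathbf z=\mathbf v,\qquad\mathbf x^{k+1}=\mathbf x^k+2\alpha\mathbf z.\tag{2.1}$$

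Suppose that we know numbers $0<\mu\le\Lambda$ and $\Gamma$ with

$$\|\mathcal A^{-1}\|\le1/\mu,\qquad\|\mathcal H\|\le\Lambda,\qquad\Gamma(\mathcal A)\le\Gamma\le1+\kappa,\qquad\kappa:=\Lambda/\mu.\tag{2.2}$$

The upper limit on $\Gamma$ is no restriction, by Lemma 1.1(i). Put

$$J=4+\lceil\log_2\kappa\rceil,\qquad\ell=5+\lceil\log_2(J+1)\rceil,\qquad\zeta=7\Gamma\sqrt\ell,\qquad\omega=\frac{\zeta-1}{\zeta+1}.$$

For $0\le j\le J$ let

$$t_j=2^{j-4}\mu,\qquad\alpha_j=\zeta t_j,\qquad N_j=\lceil\zeta\ln(2/\eta_j)\rceil,$$

where $\eta_j=1/(24\ell J)$ for $j<J$ and $\eta_J=1/(24\ell J\Gamma)$. Note that $J\ge4$, $\ell\ge8$, and $t_J\ge\Lambda$. We have not tried to optimize the constants.

A *sweep* consists of stages $j=0,1,\dots,J$. Stage $j$ starts from the current approximation $\mathbf x^0$, performs $N=N_j$ steps (2.1) with $\alpha=\alpha_j$, and returns the average

$$\frac{1-\omega}{1-\omega^{N}}\sum_{k=0}^{N-1}\omega^k\,\frac{\mathbf x^k+\mathbf x^{k+1}}2 .\tag{2.3}$$

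The systems to be solved are those of [6], and the average costs one extra vector of storage. If $\alpha\mathcal I$ is replaced by $\alpha\mathcal F$ with $\mathcal F$ symmetric positive definite, everything applies to $\mathcal F^{-1/2}\mathcal A\mathcal F^{-1/2}$.

To see the purpose of (2.3), we pass to errors. A step multiplies the error by

$$\mathcal T=(\alpha\mathcal I+\mathcal S)^{-1}(\alpha\mathcal I+\mathcal H)^{-1}(\alpha\mathcal I-\mathcal H)(\alpha\mathcal I-\mathcal S).$$

The Cayley transform of a semipositive real matrix has norm at most one. Hence, for $\alpha=\alpha_j$, the matrix $\mathcal T$ is nonexpansive in the norm $|e|_j=\|(\alpha_j\mathcal I+\mathcal S)e\|$. This norm satisfies

$$\max\{\alpha_j\|e\|,\|\mathcal Se\|\}\le|e|_j\le\alpha_j\|e\|+\|\mathcal Se\|.\tag{2.4}$$

Letting $N\to\infty$ in (2.3) gives the *ideal stage*, with error matrix

$$\mathcal G_j=\tfrac12(1-\omega)(\mathcal I-\omega\mathcal T)^{-1}(\mathcal I+\mathcal T).$$

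Let $e'=\mathcal G_je$. Since $2(\mathcal I-\omega\mathcal T)=(1+\omega)(\mathcal I-\mathcal T)+(1-\omega)(\mathcal I+\mathcal T)$, we have

$$\zeta(\mathcal I-\mathcal T)e'=(\mathcal I+\mathcal T)(e-e').\tag{2.5}$$

Multiplication by $(\alpha\mathcal I+\mathcal H)(\alpha\mathcal I+\mathcal S)$ turns $\mathcal I-\mathcal T$ into $2\alpha\mathcal A$ and $\mathcal I+\mathcal T$ into $2(\alpha^2\mathcal I+\mathcal H\mathcal S)$. Therefore

$$\mathcal Ae'+t_j(e'-e)+s_j^{-1}\mathcal H\mathcal S(e'-e)=0,\qquad s_j:=\zeta^2t_j.\tag{2.6}$$

We shall read (2.6) in two ways. For the error $e$, it is a perturbed backward Euler step with the matrix $\mathcal A$. For the vector $\mathcal Se$, it is a perturbed resolvent step with the *parallel sum* (cf. [2])

$$\mathcal P=\mathcal S\mathcal A^{-1}\mathcal H .$$

This matrix is semipositive real too. Indeed, given $v$, let $a=\mathcal A^{-1}\mathcal Hv$. Then $\mathcal Pv=\mathcal Sa=\mathcal H(v-a)$, and so

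$$\langle\mathcal Pv,v\rangle=\langle\mathcal Sa,a\rangle+\langle\mathcal H(v-a),v-a\rangle\ge0 .$$

Each of the two recurrences involves resolvents of one matrix only. The product of the two couplings between them is at most $\Gamma^2/\zeta^2$, which the choice of $\zeta$ makes small.

## 3. Analysis of the iteration.

We allow the solves in stage $j$ to be inexact. With $\mathbf v$ the exact solution of the first system in (2.1), we require of the computed vectors $\tilde{\mathbf v},\tilde{\mathbf z}$ that

$$\|\tilde{\mathbf v}-\mathbf v\|\le\delta_j\|\mathbf v\|,\qquad\|\tilde{\mathbf v}-(\mathcal S+\alpha_j\mathcal I)\tilde{\mathbf z}\|\le\delta_j\|\tilde{\mathbf v}\|,\qquad\delta_j=\frac{\eta_j}{36N_j}.\tag{3.1}$$

THEOREM 3.1. *Let $\mathcal A$ be nonsingular with positive semidefinite symmetric part, and assume* (2.2). *For every right-hand side and initial guess, one sweep, with exact solves or with solves satisfying* (3.1), *gives*

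$$\|\mathbf b-\mathcal A\mathbf x_{\rm new}\|\le\tfrac14\|\mathbf b-\mathcal A\mathbf x_{\rm old}\|.$$

*The sweep contains at most $c\,\Gamma J(\log J)^{3/2}$ steps, where $J=4+\lceil\log_2\kappa\rceil$ and $c$ is an absolute constant.*

The proof needs three lemmas. For a finite sequence of vectors $y=(y_j)$, write

$$[y]=\Big(\sum_j\|y_j\|^2\Big)^{1/2},\qquad V(y)=\max_{j_0<j_1<\cdots}\Big(\sum_i\|y_{j_{i+1}}-y_{j_i}\|^2\Big)^{1/2}.$$

Then $V$ is a seminorm and $V(y)\le2[y]$.

LEMMA 3.2. *Let $\mathcal K$ be semipositive real, let $\tau_j=2^j\tau_0>0$, and put $\mathcal E_j=\tau_j(\tau_j\mathcal I+\mathcal K)^{-1}$.*

(i) *Suppose $y_j=\mathcal E_jy_{j-1}+(\mathcal I-\mathcal E_j)f_j$ for $1\le j\le J$, and let $Z^2=\|y_0\|^2+\sum_{j\ge1}\|f_j\|^2$. Then $\max_j\|y_j\|\le Z$ and $V(y)\le5Z$.*

(ii) *Suppose $q_{j+1}=(\mathcal I-\mathcal E_j)q_j+\mathcal E_jc_j$ for $0\le j\le J$, and let $d_j=q_{j+1}-q_j$. Then*
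$$[d]\le\|q_0-c_0\|+(\ell-1)V(c).$$

*The same bounds hold for shorter sequences.*

*Proof.* We have $\mathcal E_j=\frac12(\mathcal I+\mathcal C_j)$, where $\mathcal C_j$ is a Cayley transform of $\mathcal K$ and $\|\mathcal C_j\|\le1$. The parallelogram law gives

$$\|\mathcal E_jy+(\mathcal I-\mathcal E_j)f\|^2+\|(\mathcal I-\mathcal E_j)y+\mathcal E_jf\|^2\le\|y\|^2+\|f\|^2.\tag{3.2}$$

In particular, $\mathcal E_j$ and $\mathcal I-\mathcal E_j$ have norm at most one.

To prove (i), we read (3.2) as

$$\|y_j\|^2+\|f_j+y_{j-1}-y_j\|^2\le\|y_{j-1}\|^2+\|f_j\|^2 .$$

Summation gives $\|y_j\|\le Z$ and, by the triangle inequality, $\sum_j\|y_j-y_{j-1}\|^2\le4Z^2$.

Set $y_{-1}=f_0=y_0$, so that the recurrence holds for $j=0$ as well. For $a<b$ write $y_b=\mathcal E_b\cdots\mathcal E_{a+1}y_a+z$. Here $z$ is obtained by starting the recurrence from zero at index $a$, so $\|z\|^2\le\sum_{a<j\le b}\|f_j\|^2$. Next, $y_a=f_a+v$ with $v=\mathcal E_a(y_{a-1}-f_a)$, and

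$$\mathcal Kv=\tau_a(\mathcal I-\mathcal E_a)(y_{a-1}-f_a)=\tau_a(y_{a-1}-y_a).$$

It follows that

$$\|(\mathcal I-\mathcal E_b\cdots\mathcal E_{a+1})v\|\le\sum_{j>a}\|(\mathcal I-\mathcal E_j)v\|\le\sum_{j>a}\frac{\|\mathcal Kv\|}{\tau_j}\le\|y_a-y_{a-1}\|.$$

Thus $\|y_b-y_a\|\le\|y_a-y_{a-1}\|+2\|f_a\|+\|z\|$. Taking the root of the sum of squares over consecutive intervals $[a,b]$ gives $V(y)\le2Z+2Z+Z$.

To prove (ii), put

$$\Phi_j=\prod_{k<j}(\mathcal I-\mathcal E_k),\qquad\mathcal W_{ji}=\mathcal E_i\prod_{i<k<j}(\mathcal I-\mathcal E_k)\quad(i<j).$$

All factors commute. We have $q_j=\Phi_jq_0+\sum_{i<j}\mathcal W_{ji}c_i$ and $\Phi_j+\sum_{i<j}\mathcal W_{ji}=\mathcal I$. Since $d_j=\mathcal E_j(c_j-q_j)$,

$$d_j=\mathcal E_j\Phi_j(c_0-q_0)+\mathcal E_j\Phi_j(c_j-c_0)+\mathcal E_j\sum_{i<j}\mathcal W_{ji}(c_j-c_i).\tag{3.3}$$

By (3.2), $\|\Phi_{j+1}v\|^2+\|\mathcal E_j\Phi_jv\|^2\le\|\Phi_jv\|^2$, whence

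$$\sum_j\|\mathcal E_j\Phi_jv\|^2\le\|v\|^2\quad\text{for every }v.\tag{3.4}$$

So the first term of (3.3) contributes at most $\|q_0-c_0\|$ to $[d]$.

For the second term we use the dyadic device of Rademacher and Menshov. Let $r=\ell-5$, so that $J<2^r$, and let $j(k)=2^k\lfloor j/2^k\rfloor$. Then

$$c_j-c_0=\sum_{k=0}^{r-1}\big(c_{j(k)}-c_{j(k+1)}\big).$$

For fixed $k$, the summand is either zero or the increment of $c$ over one of the disjoint intervals $[2^{k+1}i,\,2^{k+1}i+2^k]$. Group the indices $j$ according to this interval and apply (3.4) to each group. Each $k$ then contributes at most $V(c)$, and the second term contributes at most $rV(c)$.

For the third term, the identity $(\mathcal I-\mathcal E_{j-1})\mathcal E_i=\tau_i(\tau_{j-1}\mathcal I+\mathcal K)^{-1}(\mathcal I-\mathcal E_i)$ gives $\|\mathcal W_{ji}\|\le2^{i+1-j}$ when $i<j-1$. The same bound is clear when $i=j-1$. Also $(\sum_j\|c_j-c_{j-k}\|^2)^{1/2}\le kV(c)$. The contribution is therefore at most $\sum_{k\ge1}k2^{1-k}V(c)=4V(c)$. □

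We now follow ideal stages from an arbitrary starting index $i$. Define

$$\Theta_i(e)=\|\mathcal Se\|+5\ell\,\Gamma t_i\|e\|.$$

LEMMA 3.3. *Let $0\le i\le J$ and $e_{j+1}=\mathcal G_je_j$ for $i\le j\le J$. Then*

$$\max_{i\le j\le J}|e_{j+1}-e_j|_j\le3\,\Theta_i(e_i),\qquad\|\mathcal Ae_{J+1}\|\le\frac{\Theta_i(e_i)}{3\ell\,\Gamma}.$$

*Proof.* Write $\Theta=\Theta_i(e_i)$ and

$$\rho_j=t_j(e_{j+1}-e_j),\qquad q_j=\mathcal Se_j,\qquad d_j=q_{j+1}-q_j.$$

Equation (2.6) becomes

$$\mathcal Ae_{j+1}+\rho_j+s_j^{-1}\mathcal Hd_j=0.\tag{3.5}$$

We first estimate $\rho$ in terms of $d$. Put

$$\mathcal E_j=t_j(t_j\mathcal I+\mathcal A)^{-1},\qquad y_j=\mathcal E_j\mathcal Ae_j,\qquad g_j=\zeta^{-2}(t_j\mathcal I+\mathcal A)^{-1}\mathcal Hd_j.$$

Since $(t_j\mathcal I+\mathcal A)^{-1}\mathcal H=(\mathcal I-\mathcal E_j)\mathcal A^{-1}\mathcal H$, we have

$$[g]\le\frac{\Gamma[d]}{\zeta^2}=\frac{[d]}{49\,\ell\,\Gamma}.\tag{3.6}$$

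Solving (3.5) gives $\rho_j=-y_j-g_j$ and $e_{j+1}=\mathcal E_je_j-g_j/t_j$. Multiply the latter by $\mathcal E_{j+1}\mathcal A=2t_j(\mathcal I-\mathcal E_{j+1})$ to obtain

$$y_{j+1}=\mathcal E_{j+1}y_j+(\mathcal I-\mathcal E_{j+1})(-2g_j).$$

Moreover, $\|y_i\|\le t_i\|e_i\|$. Lemma 3.2(i) with $\mathcal K=\mathcal A$ now yields

$$\max_j\|\rho_j\|\le t_i\|e_i\|+3[g],\qquad V(\rho)\le5t_i\|e_i\|+12[g].\tag{3.7}$$

Next we estimate $d$ in terms of $\rho$. Multiplying (3.5) by $\mathcal S\mathcal A^{-1}$ gives

$$(s_j\mathcal I+\mathcal P)q_{j+1}=\mathcal Pq_j+s_jc_j,\qquad c_j=-\mathcal S\mathcal A^{-1}\rho_j.$$

This is the recurrence of Lemma 3.2(ii) with $\mathcal K=\mathcal P$ and $\tau_j=s_j$. Using $\|\mathcal S\mathcal A^{-1}\|\le\Gamma$, then (3.7), then (3.6), we find

$$[d]\le\|q_i\|+\ell\,\Gamma\big(5t_i\|e_i\|+12[g]\big)\le\Theta+\tfrac{12}{49}[d].$$

Hence $[d]\le\frac43\Theta$. By (3.6) and (3.7),

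$$\|\rho_j\|\le\Big(\frac15+\frac4{49}\Big)\frac{\Theta}{\ell\,\Gamma}.$$

The first claim follows from $|e_{j+1}-e_j|_j\le\zeta\|\rho_j\|+\|d_j\|$ and $\ell\ge8$. For the second, (3.5) and $t_J\ge\Lambda$ give

$$\|\mathcal Ae_{J+1}\|\le\|\rho_J\|+\frac{[d]}{\zeta^2}\le\Big(\frac15+\frac4{49}+\frac4{147}\Big)\frac\Theta{\ell\,\Gamma}\le\frac\Theta{3\ell\,\Gamma}.\qquad\square$$

LEMMA 3.4. *If stage $j$ starts with error $e$ and its solves satisfy* (3.1), *then it returns the error $\mathcal G_je+\xi$, where $|\xi|_j\le\eta_j|\mathcal G_je-e|_j$.*

*Proof.* We drop the index $j$ and put $e'=\mathcal Ge$ and $D=|e'-e|$. By (2.5),

$$|(\mathcal I-\mathcal T)e'|\le2D/\zeta,\qquad|(\mathcal I-\mathcal T)e|\le2D/\zeta+2D\le3D.$$

With exact solves the stage returns $(1-\omega^N)^{-1}(\mathcal I-\omega^N\mathcal T^N)e'$. Let $x=N/\zeta$. Since $\omega^{-1}\ge\exp(2/\zeta)$, the distance of this vector from $e'$ is

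$$\frac{|(\mathcal I-\mathcal T^N)e'|}{\omega^{-N}-1}\le\frac{2x}{\exp(2x)-1}\,D\le\exp(-x)\,D\le\frac\eta2D.$$

With inexact solves, the errors within the stage satisfy $\tilde e^{k+1}=\mathcal T\tilde e^k+f^k$. Since $|(\mathcal I-\mathcal T)\tilde e^k|=2\alpha\|\mathbf v\|$, condition (3.1) gives $|f^k|\le3\delta|(\mathcal I-\mathcal T)\tilde e^k|$. By induction, $|(\mathcal I-\mathcal T)\tilde e^k|\le3(1+6\delta)^kD$. Therefore, for $k\le N$,

$$|\tilde e^k-\mathcal T^ke|\le\sum_{i<k}|f^i|\le\tfrac32\big((1+6\delta)^N-1\big)D\le18N\delta D=\frac\eta2D.$$

The average (2.3) is a convex combination, so it changes by no more than this amount. □

*Proof of Theorem* 3.1. Let $e_j$ be the actual error before stage $j$, and put

$$D=\max_j|\mathcal G_je_j-e_j|_j,\qquad\Theta=\Theta_0(e_0).$$

By Lemma 3.4, $e_{j+1}=\mathcal G_je_j+\xi_j$ with $|\xi_j|_j\le\eta_jD$. Thus, apart from the final term $\xi_J$, the errors are sums of ideal sequences. One starts from $e_0$ at stage $0$, and for each $j<J$ one starts from $\xi_j$ at stage $j+1$. By (2.4),

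$$\Theta_{j+1}(\xi_j)\le\big(1+\tfrac{10}7\sqrt\ell\big)|\xi_j|_j\le2\sqrt\ell\,\eta_jD,$$

and consequently

$$\sum_{j<J}\Theta_{j+1}(\xi_j)\le\frac D{12\sqrt\ell}\le\frac D{32}.$$

The first bound of Lemma 3.3 gives $D\le3\Theta+3D/32$, so $D\le4\Theta$. Since $\alpha_J\ge\Lambda$, we also have $\|\mathcal A\xi_J\|\le2|\xi_J|_J$. The second bound of Lemma 3.3 now gives

$$\|\mathcal Ae_{J+1}\|\le\frac{\Theta+\Theta/8}{3\ell\,\Gamma}+\frac{8\Theta}{24\,\ell J\Gamma}\le\frac\Theta{2\ell\,\Gamma}.$$

Finally, $\|\mathcal Se_0\|\le\Gamma\|\mathcal Ae_0\|$ and $t_0\|e_0\|\le\frac1{16}\|\mathcal Ae_0\|$. Hence $\Theta\le\frac7{16}\ell\,\Gamma\|\mathcal Ae_0\|$, and the residual norm is multiplied by at most $7/32$.

The number of steps is at most $(J+1)\big(1+\zeta\ln(48\ell J)\big)+\zeta\ln\Gamma$. Since $\ln\Gamma\le J$ by (2.2), the stated bound follows. □

REMARK 3.1. Symmetry of $\mathcal H$ and skew-symmetry of $\mathcal S$ were not used. Theorem 3.1 holds, with the same proof, for every splitting of a nonsingular matrix into two semipositive real matrices. For example, an upwind term may be kept with the convection.

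## 4. Krylov subspace acceleration and its limits.

A sweep with exact solves and zero initial guess defines a linear map $\mathbf b\mapsto\mathcal Q\mathbf b$. Theorem 3.1 says that $\|\mathcal I-\mathcal A\mathcal Q\|\le\frac14$. The field of values of $\mathcal A\mathcal Q$ therefore lies in the disk of radius $\frac14$ about $1$. Right-preconditioned GMRES gains at least a factor of four per iteration, for any restart length. For a single shift, positive realness of the preconditioned matrix was proved in [6, Theorem 4.1] when $A$ is symmetric positive definite, $C=O$, and $\alpha$ is large.

One may ask whether other shifts or another acceleration could do much better. Define a *$k$-operation method* as follows. It starts from the span of $\mathbf b$. It enlarges the current space $k$ times, each time by applying to one of its vectors the matrix $\mathcal H$, the matrix $\mathcal S$, or the inverse of a real shift of either. It then returns a vector of the final space. All choices may depend on the problem. The first example below adapts the chain construction of convex optimization [21], and the second reflects the classical limit on alternating direction methods [26].

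THEOREM 4.1. *Let $k\ge0$.*

(i) *For every $R\ge2$ there is a system with $\Gamma(\mathcal A)\le1+R$ and $\|\mathcal H\|\|\mathcal A^{-1}\|\le R^2$ on which every $k$-operation method leaves a relative residual of at least $R^{-1}\exp(-3(k+2)/(2R))$.*

(ii) *For every $\kappa>1$ there is a system with $\Gamma(\mathcal A)\le2$ and $\|\mathcal H\|\|\mathcal A^{-1}\|\le\kappa$ on which every $k$-operation method leaves a relative residual of at least $\frac13\exp(-36(k+1)/\ln\kappa)$.*

*In both cases $\mathcal H$ is positive definite.*

*Proof.* To prove (i), we begin with square summable sequences. Let $\mathcal H$ be block diagonal on the index pairs $(1,2),(3,4),\dots$, and let $\mathcal S$ be block diagonal on the pairs $(2,3),(4,5),\dots$, with zero first row and column. The respective blocks are

$$\frac12\begin{bmatrix}R^2+1&1-R^2\\1-R^2&R^2+1\end{bmatrix},\qquad\begin{bmatrix}0&R\\-R&0\end{bmatrix}.$$

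The eigenvalues of $\mathcal H$ are $1$ and $R^2$. Put $\theta=(R-1)/(R+1)\ge\exp(-3/R)$. Substitution shows that $\mathbf x_*=(1,\theta,\theta,\theta^2,\theta^2,\dots)$ solves the system with $\mathbf b=(R,0,0,\dots)$.

Every permitted operation is tridiagonal, so the output $\mathbf x$ is supported in the first $k+1$ coordinates. Hence

$$\|\mathbf b-\mathcal A\mathbf x\|\ge\|\mathbf x_*-\mathbf x\|\ge\theta^{(k+2)/2}.$$

Truncation to an even order larger than $k+2$ preserves both the support property and the residuals of such vectors. Lemma 1.1(ii) bounds $\Gamma$ for the truncated matrix.

To prove (ii), let $N=2k+2$, $\tau=(\ln\kappa)/N$, and $\lambda_j=\exp(j\tau)$ for $0\le j<N$. Regard $\mathbb C^{N\times N}$ as a real Euclidean space. Let $\mathcal H$ and $\mathcal S$ multiply the $(j,l)$ entry by $\lambda_j$ and by $\mathrm i\lambda_l$, respectively. These maps commute. As right-hand side take the matrix

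$$K_{jl}=\frac{\sqrt{\lambda_j\lambda_l}}{\lambda_j+\mathrm i\lambda_l}.$$

By induction, the output has entries $K_{jl}\,p(\lambda_j,\lambda_l)/(p_1(\lambda_j)p_2(\lambda_l))$. Here $p,p_1,p_2$ are polynomials, and $p$ has degree at most $k$ in its first variable. The residual is therefore $K-X$ with $\operatorname{rank}X\le k+1=N/2$. By the Eckart–Young theorem, its relative Frobenius norm is at least $1/(\sqrt2\operatorname{cond}K)$.

From $|K_{jl}|\le\exp(-|j-l|\tau/2)$ we get $\|K\|\le\coth(\tau/4)\le\exp(4/\tau)$. The inversion formula for Cauchy matrices gives $K^{-1}=D_1K^TD_2$, with diagonal factors whose entries have modulus

$$\sqrt2\prod_{l\ne j}\frac{|\lambda_j+\mathrm i\lambda_l|}{|\lambda_j-\lambda_l|}\le\sqrt2\prod_{l\ge1}\coth^2\frac{l\tau}2\le\sqrt2\exp\frac{\pi^2}{2\tau}.$$

The last step uses $\int_0^\infty\ln\coth(x/2)\,dx=\pi^2/4$. Thus $\operatorname{cond}K\le2\exp(18/\tau)$, which gives the claim. □

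For small $\varepsilon$, reaching a relative residual $\varepsilon$ thus takes at least a constant times $R\log(1/\varepsilon)$ operations in the first class, and at least a constant times $\log\kappa\log(1/\varepsilon)$ in the second. The exponent of $\Gamma$ in Theorem 3.1 is therefore best possible. For bounded $\Gamma$, the theorem is optimal up to the iterated logarithm. We do not claim that the product $\Gamma\log\kappa$ is necessary.

## 5. Application to flow problems.

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a convex polygon or polyhedron, or a smooth bounded domain. For functions, $\|\cdot\|$ and $\|\cdot\|_k$ denote the norms of $L^2(\Omega)$ and $H^k(\Omega)$. We write $X\lesssim Y$ for $X\le cY$, where $c$ depends only on $\Omega$ and on the constants in the finite element assumptions below.

### 5.1. Stokes and Oseen problems.

Consider

$$\sigma u-\nu\Delta u+(w\cdot\nabla)u+\nabla p=f,\qquad\nabla\cdot u=0,\qquad u|_{\partial\Omega}=0,\tag{5.1}$$

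where $\nu>0$, and $\sigma\ge0$ is the reciprocal of a time step. The wind $w$ is Lipschitz, solenoidal, and tangent to $\partial\Omega$. Put $\gamma=\|w\|_{W^{1,\infty}}$.

Let $V_h\subset H_0^1(\Omega)^d$ and $Q_h\subset L^2_0(\Omega)$ be finite element spaces, with $h\le1$. Let $c(\cdot,\cdot)$ be a symmetric positive semidefinite stabilization form on $Q_h$, possibly zero, with seminorm $|\cdot|_c$. The matrix (1.1) is that of the equations

$$\begin{aligned}\sigma(u_h,v)+\nu(\nabla u_h,\nabla v)+((w\cdot\nabla)u_h,v)-(p_h,\nabla\cdot v)&=(f,v),\\(\nabla\cdot u_h,q)+\nu^{-1}c(p_h,q)&=(g,q).\end{aligned}\tag{5.2}$$

For $\phi$ of mean zero let $d_h(\phi)=\min_{q\in Q_h}(\|\phi-q\|+|q|_c)$. We assume the following.

- (F1) $\|\nabla v\|\lesssim h^{-1}\|v\|$ on $V_h$.
- (F2) $|q|_c\lesssim\|q\|\lesssim\sup_{v\in V_h}(q,\nabla\cdot v)/\|\nabla v\|+|q|_c$ on $Q_h$.
- (F3) $d_h(\phi)\lesssim h\|\nabla\phi\|$. For the Stokes problem ($\nu=1$, $\sigma=0$, $w=0$, $g=0$),
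$$\|u-u_h\|+h\|\nabla(u-u_h)\|+h|p_h|_c\lesssim h^2\|f\|.$$

These are the usual properties of stable pairs and of stabilized $Q_1$–$P_0$ elements on quasi-uniform meshes [10, 14]. Two of our bounds also require second order approximation of the pressure, as provided by Taylor–Hood elements:

- (F4) $d_h(\phi)\lesssim h^2\|\phi\|_2$.

We scale the system by any symmetric positive definite $\mathcal F$ whose quadratic form is uniformly equivalent to

$$\|v\|^2+(h/\nu)^2\|q\|^2.\tag{5.3}$$

Diagonals of mass matrices may be used. From now on $\mathcal A$ denotes the scaled matrix. Define the cell Péclet number, including the reaction term, by

$$\mathrm{Pe}=h(\sigma+\gamma)/\nu .$$

Suppose that $\mathrm{Pe}$ is bounded and that the diagonal of the stabilization form is comparable to that of the pressure mass matrix. Then (5.3) is, up to a scalar factor, equivalent to the diagonal scaling used in [6].

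THEOREM 5.1. *Under* (F1)–(F3) *we have $\|\mathcal H\|\|\mathcal A^{-1}\|\lesssim(1+\mathrm{Pe})^3h^{-2}$ and*

$$\Gamma(\mathcal A)\lesssim(1+\mathrm{Pe})^2(1+M),$$

*where one may take*

(i) $M=\gamma/(\sigma+\nu)$;

(ii) $M=(\gamma/\nu)^{2/3}$, *if* (F4) *holds;*

(iii) $M=(\gamma/(\sigma+\nu))^{1/2}$, *if* (F4) *holds and $w=0$ on $\partial\Omega$.*

We first prove the corresponding estimate for (5.1). Let $\Pi$ be the Leray projector. On our domains, the weak solution of the Stokes problem with $L^2$ data belongs to $H^2$ and satisfies $\|u\|_2\lesssim\|\Pi\Delta u\|$ [12, 19, 25]. The mean zero solution of the homogeneous Neumann problem satisfies $\|\phi\|_2\lesssim\|\Delta\phi\|$ [16].

Let $\Omega_a$ be the set of points within distance $a$ of $\partial\Omega$. There is $b_0>0$ such that

$$\|z\|_{L^2(\Omega_a)}\lesssim\sqrt{a/b}\,\|z\|_{L^2(\Omega_b)}+\sqrt{ab}\,\|\nabla z\|,\qquad0<a\le b\le b_0,\quad z\in H^1(\Omega).\tag{5.4}$$

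To see this, apply $\max_{[0,b]}|z|^2\le2b^{-1}\int_0^b|z|^2+2b\int_0^b|z'|^2$ along the vertical lines of Lipschitz boundary charts.

LEMMA 5.2. *The solution of* (5.1) *satisfies $\nu\|u\|_2\lesssim(1+M)\|f\|$, with $M$ as in* (i) *or* (ii). *If $w=0$ on $\partial\Omega$, the same holds with $M$ as in* (iii).

*Proof.* Put $Y=\nu\|u\|_2$ and $R=\sqrt{\gamma\nu}\,\|\nabla u\|$. Testing (5.1) with $u$ gives

$$(\sigma+\nu)\|u\|+\nu\|\nabla u\|\lesssim\|f\|,\qquad R^2\lesssim\frac\gamma{\sigma+\nu}\|f\|^2.\tag{5.5}$$

By Stokes regularity $u\in H^2$. Since $w$ is tangential, $z=(w\cdot\nabla)u$ belongs to $H_0^1$. Write $z=\Pi z+\nabla\phi$, with $\phi$ of mean zero. Then $\phi$ solves the homogeneous Neumann problem with right-hand side

$$\nabla\cdot z=\sum_{i,j}\partial_jw_i\,\partial_iu_j=\nabla\cdot\big((u\cdot\nabla)w\big).$$

The two forms of the right-hand side, together with $u\in H^1_0$, give

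$$\|\phi\|_2\lesssim\gamma\|\nabla u\|,\qquad\|\nabla\phi\|\lesssim\gamma\|u\|.\tag{5.6}$$

In $(\nabla u,\nabla z)$, the terms containing second derivatives of $u$ add up to $\frac12\int w\cdot\nabla|\nabla u|^2=0$. Hence $\nu|(\Delta u,z)|\lesssim R^2$. Test (5.1) with $-\nu\Pi\Delta u$ and drop the nonnegative term containing $\sigma$. This gives

$$Y^2\lesssim\|f\|Y+R^2+\nu|(\Delta u,\nabla\phi)|.$$

The last term is $\lesssim Y\gamma\|u\|$, and (i) follows from (5.5).

For the other bounds we cut off a boundary strip, in the spirit of Kato [18]. Let $\chi=\min\{1,\operatorname{dist}(\cdot,\partial\Omega)/a\}$. Split $\nabla\phi=(1-\chi)\nabla\phi+\chi\nabla\phi$ and integrate by parts in the second term. Using (5.6), we obtain

$$Y^2\lesssim\|f\|Y+R^2+\big(Y+\nu\|\nabla u\|/a\big)\|\nabla\phi\|_{L^2(\Omega_a)}.\tag{5.7}$$

To prove (ii), we may assume $Y\ge\|f\|>0$. Take $a=b_0\|f\|/Y$ and $b=b_0$. By (5.4)–(5.6), $\|\nabla\phi\|_{L^2(\Omega_a)}\lesssim\sqrt a\,(\gamma/\nu)\|f\|$. Then (5.7) gives

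$$Y^2\lesssim\|f\|Y+(\gamma/\nu)Y^{1/2}\|f\|^{3/2},$$

which implies (ii).

To prove (iii), take $a=\sqrt{\nu/\gamma}$ and $b=a/\epsilon^2$, where $\epsilon\in(0,1)$ will depend only on $\Omega$. If $\gamma=0$ or $b>b_0$, then $\gamma\lesssim\nu$ and (i) suffices. Otherwise, note that $|w|\lesssim\gamma b$ on $\Omega_b$, and that $\|\Pi z\|\lesssim\|f\|+Y$ by (5.1). Since $\nabla\phi=z-\Pi z$,

$$\|\nabla\phi\|_{L^2(\Omega_b)}\lesssim\gamma b\|\nabla u\|+\|f\|+Y.$$

By (5.4) and (5.6), $\|\nabla\phi\|_{L^2(\Omega_a)}\lesssim\epsilon(\|f\|+Y)+R/\epsilon$. Since $\nu\|\nabla u\|/a=R$, inequality (5.7) becomes

$$Y^2\lesssim\|f\|Y+R^2+(Y+R)\big(\epsilon\|f\|+\epsilon Y+R/\epsilon\big),$$

with a constant independent of $\epsilon$. For $\epsilon$ small enough this gives $Y\lesssim\|f\|+R$, and (5.5) completes the proof. □

*Proof of Theorem* 5.1. By norm equivalence, we may measure solutions in the norm (5.3) and data in its dual. For data $(f,g)\in V_h\times Q_h$, the dual norm is equivalent to $\|f\|+(\nu/h)\|g\|$. Transposing (5.2) amounts to changing the signs of $w$ and of the pressure. It is therefore enough to bound $\mathcal H\mathcal A^{-1}$.

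Suppose first that $g=0$. Let $u,p,\phi,Y$ be as in Lemma 5.2. The pair $(u,p+\phi)$ solves the Stokes problem with viscosity $\nu$ and load

$$f_0=(I-\Pi)f-\nu\Pi\Delta u,\qquad\|f_0\|\lesssim(1+M)\|f\|.$$

Let $(\bar u,\bar p)$ be its discrete Stokes approximation. Rescaling (F3) gives

$$\nu\|u-\bar u\|+h\nu\|\nabla(u-\bar u)\|+h|\bar p|_c\lesssim h^2\|f_0\|.$$

Let $\phi_h$ attain $d_h(\phi)$. The pair $(e,\pi)=(u_h-\bar u,\ p_h-\bar p+\phi_h)$ satisfies (5.2) with right-hand sides

$$\sigma(u-\bar u,v)-(u-\bar u,(w\cdot\nabla)v)+(\phi-\phi_h,\nabla\cdot v)\qquad\text{and}\qquad\nu^{-1}c(\phi_h,q).$$

Testing with $(e,\pi)$ gives $\nu\|\nabla e\|+|\pi|_c\lesssim(\sigma+\gamma)\|u-\bar u\|+d_h(\phi)$. Consequently,

$$\nu\|\nabla(u-u_h)\|+|p_h|_c\lesssim h(1+\mathrm{Pe})\|f_0\|+d_h(\phi).$$

The image of $(u_h,p_h)$ under $\mathcal H$ is the functional

$$(v,q)\mapsto\sigma(u_h,v)+\nu(\nabla u_h,\nabla v)+\nu^{-1}c(p_h,q).$$

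By (F1) and (F2), its dual norm is at most a constant times

$$\sigma\|u_h\|+Y+h^{-1}\big(\nu\|\nabla(u-u_h)\|+|p_h|_c\big).$$

The energy identity gives $\sigma\|u_h\|\le\|f\|$. By (5.5) and (5.6), we have $h^{-1}d_h(\phi)\lesssim\gamma\|f\|/(\sigma+\nu)$ under (F3), and $h^{-1}d_h(\phi)\lesssim\mathrm{Pe}\,\|f\|$ under (F4). In all three cases the dual norm is $\lesssim(1+\mathrm{Pe})(1+M)\|f\|$.

Suppose next that $f=0$. Let $(v_h,r_h)$ solve (5.2) with $\sigma$ and $w$ replaced by zero. The energy identity and (F2) give

$$\nu\|\nabla v_h\|+\|r_h\|\lesssim\nu\|g\|.\tag{5.8}$$

The image of this pair under $\mathcal H$ thus has dual norm $\lesssim(1+\mathrm{Pe})(\nu/h)\|g\|$. The difference $(u_h-v_h,p_h-r_h)$ solves (5.2) with zero second load and a first load of norm $\lesssim(\sigma+\gamma)\|g\|=\mathrm{Pe}\,(\nu/h)\|g\|$. Applying the previous case to it proves the bound on $\Gamma$.

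Finally, (F1) and (F2) give $\|\mathcal H\|\lesssim\sigma+\nu h^{-2}\le(1+\mathrm{Pe})\nu h^{-2}$. For $g=0$, the energy identity and (F2) give

$$\nu\|\nabla u_h\|+|p_h|_c\lesssim\|f\|,\qquad\|p_h\|\lesssim\big(1+(\sigma+\gamma)/\nu\big)\|f\|.$$

The solution therefore has norm $\lesssim(1+\mathrm{Pe})\|f\|/\nu$. Together with (5.8) and the decomposition above, this yields $\|\mathcal A^{-1}\|\lesssim(1+\mathrm{Pe})^2/\nu$. □

Put $L_h=\log(1/h)\,(\log\log(1/h))^{3/2}$ for small $h$, and suppose that $\mathrm{Pe}$ is bounded. Theorems 3.1 and 5.1 give the counts in Table 5.1.

TABLE 5.1. *Proved number of HSS steps per digit, for bounded $\mathrm{Pe}$, under* (F1)–(F3).

| Problem | Further assumptions | Steps |
|---|---|---|
| Stokes | none | $O(L_h)$ |
| Oseen, time discrete | $\gamma\lesssim\sigma$ | $O(L_h)$ |
| Oseen, steady | (F4) | $O((1+\gamma/\nu)^{2/3}L_h)$ |
| Oseen, steady | (F4), $w=0$ on $\partial\Omega$ | $O((1+\gamma/\nu)^{1/2}L_h)$ |

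For comparison, the standard linear estimate for preconditioning by the symmetric part [28], on the solenoidal subspace, gives $O(1+\gamma/\sqrt{\nu(\sigma+\nu)})$ Stokes solves per digit. This is of order $(\gamma/\nu)^{1/2}$ when $\sigma=\gamma$ and of order $\gamma/\nu$ when $\sigma=0$.

In the first two rows of the table, the tolerances (3.1) are $1/\log(1/h)$ up to a power of $\log\log(1/h)$, and they do not depend on $\nu$. In this regime, inexact solves do preserve robustness in the viscosity, which partly answers the question raised in [6]. We make no claim that a particular incomplete factorization meets these tolerances.

### 5.2. Steady convection-diffusion in a vortex.

For steady problems, an estimate of the commutator as in Lemma 1.1(iii) leads to a bound of order $\nu^{-1/2}$. The separation constant can be much smaller. We show this for the scalar operator that makes up the block $A$, with a recirculating wind whose streamlines need not be circular.

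THEOREM 5.3. *Let $\Omega\subset\mathbb R^2$ be smooth. Let $\psi\in C^\infty(\bar\Omega)$ vanish on $\partial\Omega$ and have exactly one critical point $x_0$ in $\bar\Omega$, which is interior and nondegenerate. Put $w=(\partial_2\psi,-\partial_1\psi)$. Then, for all $\nu>0$ and $u\in H^2\cap H^1_0$,*

$$\nu\|u\|_2\lesssim\|-\nu\Delta u\pm w\cdot\nabla u\|.\tag{5.9}$$

*Suppose that $V_h\subset H_0^1(\Omega)$ satisfies* (F1), *and that its Ritz projection satisfies $\|u-\bar u\|+h\|\nabla(u-\bar u)\|\lesssim h^2\|u\|_2$. Then the Galerkin matrix of $-\nu\Delta+w\cdot\nabla$, scaled by the mass matrix or a uniformly equivalent one, has $\Gamma\lesssim1+\mathrm{Pe}$. The iteration needs $O((1+\mathrm{Pe})L_h)$ steps per digit. The constants may depend on $\psi$, but not on $\nu$ or $h$.*

*Proof.* For a smooth symmetric matrix field $a$, consider

$$Q_a(\nabla u)=a\nabla u\cdot\nabla(w\cdot\nabla u)-\tfrac12\,w\cdot\nabla(a\nabla u\cdot\nabla u).$$

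The second derivatives of $u$ cancel, so this is a pointwise quadratic form in $\nabla u$. We construct a uniformly positive definite $a$ such that

$$|Q_a(\xi)|\lesssim|\xi|\,|w\cdot\xi|.\tag{5.10}$$

Away from $x_0$ take $a_0=|w|^{-2}I$. Since $w\cdot\nabla\psi=0$ and $a_0\nabla\psi\cdot\nabla\psi=1$, we have $Q_{a_0}(\nabla\psi)=0$. A quadratic form in two variables that vanishes on the line $w\cdot\xi=0$ is divisible by $w\cdot\xi$. This gives (5.10) outside any fixed neighborhood of $x_0$.

The point $x_0$ is the only interior extremum of $\psi$. Near it, the Morse lemma provides coordinates $y$ in which $\psi=\psi(x_0)\pm|y|^2$. In these coordinates $w\cdot\nabla=\beta(y)\partial_\theta$, where $\partial_\theta=y_1\partial_{y_2}-y_2\partial_{y_1}$ and $\beta$ is smooth and nowhere zero. Define $a_1$ by $a_1\nabla u\cdot\nabla u=|\nabla_yu|^2$. Rotations preserve this form, so

$$Q_{a_1}(\nabla u)=(\nabla_yu\cdot\nabla_y\beta)\,\partial_\theta u=\beta^{-1}(\nabla_yu\cdot\nabla_y\beta)\,(w\cdot\nabla u).$$

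Let $\chi$ be a smooth function of $\psi$ with values in $[0,1]$, equal to one near $x_0$ and compactly supported in the chart. Put $a=\chi a_1+(1-\chi)a_0$. Since $w\cdot\nabla\chi=0$, we have $Q_a=\chi Q_{a_1}+(1-\chi)Q_{a_0}$, and (5.10) follows.

We next need the classical inequality for a pair of elliptic operators (cf. [20]):

$$(\Delta u,\nabla\cdot(a\nabla u))\ge c_1\|u\|_2^2-c_2\|\nabla u\|\,\|u\|_2,\qquad c_1>0.\tag{5.11}$$

Here it can be checked directly. Integrate by parts twice in the compactly supported term containing $\chi a_1$. Up to terms of size $\|\nabla u\|\|u\|_2$, the left-hand side becomes

$$\int(1-\chi)|w|^{-2}|\Delta u|^2+\sum_k\int\chi\,a_1\nabla\partial_ku\cdot\nabla\partial_ku .$$

This is at least a constant times $\|\Delta u\|^2$, and elliptic regularity gives (5.11).

Let $f=-\nu\Delta u\pm w\cdot\nabla u$ and $Y=\nu\|u\|_2$. Since $w\cdot\nabla u\in H_0^1$, and $w$ is solenoidal and tangential,

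$$-(w\cdot\nabla u,\nabla\cdot(a\nabla u))=\int Q_a(\nabla u).$$

Test the equation with $-\nu\nabla\cdot(a\nabla u)$. By (5.10) and (5.11),

$$Y^2\lesssim\|f\|Y+\nu\|\nabla u\|\big(Y+\|w\cdot\nabla u\|\big).$$

Now $\nu\|\nabla u\|\lesssim\|f\|$ by the energy identity, and $\|w\cdot\nabla u\|\lesssim\|f\|+Y$ by the equation. Thus $Y^2\lesssim\|f\|Y+\|f\|^2$, which proves (5.9).

For the discrete statement, let $f\in V_h$, and let $u$ and $u_h$ be the exact and Galerkin solutions. Testing the error equation with $u_h-\bar u$ gives

$$\nu\|\nabla(u_h-\bar u)\|\lesssim\gamma\|u-\bar u\|\lesssim h\,\mathrm{Pe}\,Y.$$

By (F1), for $v\in V_h$,

$$\nu|(\nabla u_h,\nabla v)|\lesssim\big(Y+h^{-1}\nu\|\nabla(u-u_h)\|\big)\|v\|\lesssim(1+\mathrm{Pe})\|f\|\,\|v\|.$$

This holds for both signs of $w$, so $\Gamma\lesssim1+\mathrm{Pe}$. Since $\|\mathcal H\|\lesssim\nu h^{-2}$ and $\|\mathcal A^{-1}\|\lesssim1/\nu$, Theorem 3.1 gives the step count. □

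## 6. Conclusions and future work.

With averaging and doubling of the shift, the splitting of [4, 6] converges at a rate controlled by the separation constant $\Gamma$, up to logarithmic factors. The result requires neither commutativity nor definiteness of the symmetric part, and its linear dependence on $\Gamma$ is optimal in the worst case. Bounding $\Gamma$ amounts to proving a regularity estimate. Such estimates pass to unstructured quasi-uniform meshes and are insensitive to equivalent changes of scaling.

Several questions remain. We have not proved a bound independent of $\nu$ for the steady Oseen system, and Theorem 5.3 suggests looking for one under geometric conditions on the wind. The finite element bounds deteriorate for large cell Péclet numbers, so they do not explain the coarse mesh, single shift experiments of [6]. We have counted shifted solves rather than arithmetic operations, and an efficient solver for $\mathcal S+\alpha\mathcal I$ is still needed. Finally, the parameters of section 2 are conservative and have not been tested numerically. An adaptive choice of $\zeta$ and of the stage lengths is the natural next step.
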